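# Answering Boolean Inductive Queries in Time Polynomial in the Cost of the Best Plan

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the cost of answering Boolean inductive queries over frequency predicates. Firstly, we give a randomized algorithm that answers any such query on $d$ datasets in total time $C^dN^{O(d)}$. Here $N$ is the size of the input, and $C$ is a lower bound on the number of patterns that any plan relying on monotonicity must evaluate, even a plan designed for the given data. Secondly, for each fixed query we decompose the solution set into the minimum number of version spaces in time polynomial in $C$ and $N$. Thirdly, we show that the exponent $d$ is optimal. As a special case, all maximal frequent itemsets can be found in time linear in the size of the negative border, up to a factor polynomial in $N$. The best previous bound in these parameters was quasi-polynomial.

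## 1 Introduction

An inductive query $Q$ specifies a set $Th(Q,\mathcal D,\mathcal L)$ of patterns from a language $\mathcal L$ by their behavior on data $\mathcal D$. A typical query asks for the itemsets that are frequent in one dataset and rare in another. As in a relational database, finding an efficient way to compute the answer is left to the system.

De Raedt, Jaeger, Lee and Mannila [6] developed a theory of Boolean combinations of monotonic predicates. They described solution sets as unions of version spaces, called the least number of these the dimension, and optimized query plans by charging one unit for each call to a conjunctive solver. A single call can take exponential time, however, and they left open how to optimize the resources actually used. They also asked how to treat top-$k$ queries for scores such as $\chi^2$.

The number of evaluations needed is well understood for one monotonic predicate. Every method that relies only on monotonicity must evaluate the positive and the negative border [16], and Dualize and Advance [12] needs few evaluations beyond these. Its running time is governed by hypergraph dualization. If $M$ is the combined size of the input and the borders, this takes time $M^{o(\log M)}$ [10], recently improved to $M^{O(\sqrt{\log M/\log\log M})}$ [8]. Under the Exponential Time Hypothesis (ETH) it cannot be made polynomial [15]. To our knowledge, no running time polynomial in the necessary number of evaluations was known even for one minimum frequency constraint.

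In this paper we obtain such a running time for all Boolean queries over frequency predicates on a fixed number of datasets. The result holds for every pattern language with efficiently computable least general generalizations. Thus one algorithm is polynomially competitive with all query plans at once, although the plans pay only for evaluations and the algorithm pays for all its computation. Consequences include decompositions of minimum dimension and a guarantee for top-$k$ mining.

The algorithm never constructs a good plan. It generalizes sets of examples, which it takes from random forests that we call sieves. Each pattern evaluated by the best plan can be charged for only polynomially many nodes of a sieve, so the existence of a cheap plan forces the search to end quickly.

Section 2 defines queries, plans and the form of the answer. Section 3 constructs sieves, and Section 4 proves the main theorem. Section 5 derives version spaces and borders, and Section 6 gives lower bounds. Section 7 discusses related work and open questions.

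## 2 Boolean Frequency Queries

### 2.1 Patterns and Predicates

A *pattern language* $\mathcal L$ is a partially ordered set, where $\phi\succeq\psi$ means that $\phi$ is at least as general as $\psi$. We assume that there is a most specific pattern $\bot$, and that any two patterns have a least general generalization $\phi\sqcup\psi$. Examples are represented as patterns, and $\phi$ *covers* $e$ if $\phi\succeq e$. This is the setting of pattern structures [11].

A *dataset* is a finite list of examples with positive integer weights $w(e)$, written in binary. Repeated entries count as different examples. We are given datasets $\mathcal D=(D_1,\dots,D_d)$ with $m\ge1$ examples in total. Let $\mathrm{cov}_j(\phi)$ be the set of examples in $D_j$ covered by $\phi$. Its weight is the *frequency* $f_j(\phi)$. Frequencies are monotonic: $\phi\succeq\psi$ implies $f_j(\phi)\ge f_j(\psi)$.

Let $\mathrm{lgg}(R)$ be the least general generalization of a set $R$ of examples, with $\mathrm{lgg}(\emptyset)=\bot$. Then

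$$\phi\succeq \mathrm{lgg}(R)\iff \phi\text{ covers every } e\in R. \tag{1}$$

Patterns of the form $\mathrm{lgg}(R)$ are called *closed*. Our only computational assumption is that one can decide in polynomial time whether $\mathrm{lgg}(R)$ covers a given example. A closed pattern can then be stored as the set of examples it covers. On closed patterns, $\sqcup$, $\succeq$ and the $f_j$ are computable in polynomial time.

A *query* $Q$ is a Boolean formula over predicates $f_j(\phi)\ge\theta$ with integers $\theta\geq 0$. We write $Th$ for its solution set and $N$ for the combined size of $Q$ and $\mathcal D$.

**Example 2.1** For itemsets over a set $I$, the relation $\succeq$ is $\subseteq$, the operation $\sqcup$ is $\cap$, and $\bot=I$. Besides minimum and maximum frequency, the following predicates of [6] can be expressed.

- $\phi\subseteq\psi$ means frequency $1$ in $\{\psi\}$.
- $\phi\supseteq\psi$ means frequency $0$ in $\{I\setminus\{i\}: i\in\psi\}$.
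- $|\phi|\le\ell$ means frequency at least $|I|-\ell$ in $\{I\setminus\{i\}:i\in I\}$. Using weights, one obtains bounds on total price.
- The rule $\phi\Rightarrow i$ is valid in $D$ iff $\phi$ has frequency $0$ among the transactions of $D$ that lack $i$.

For fixed $d$ and unit weights, every condition on $(f_1,\dots,f_d)$ is a query of polynomial size. This includes lower bounds on $\chi^2$, growth rate and information gain. □

Let $T_j$ consist of $0$ and the thresholds that $Q$ uses for $D_j$, and let $T=T_1\times\dots\times T_d$. The *level* $\lambda(\phi)\in T$ of a pattern is given by

$$\lambda_j(\phi)=\max\{\theta\in T_j:\theta\le f_j(\phi)\}.$$

The truth value $Q(\phi)$ depends only on $\lambda(\phi)$, so we also regard $Q$ as a function on $T$. We order $T$ coordinatewise and write $[s,t]=\{x\in T:s\le x\le t\}$.

### 2.2 The Cost of a Plan

A *plan* for $Q$ is a deterministic procedure that learns about the data only by requesting values $f_j(\psi)$, and ends with a description of $Th$. It relies only on monotonicity, in the sense that it remains correct when the $f_j$ are replaced by arbitrary monotonic functions $\mathcal L\to\mathbb N$. Its *cost* is the number of patterns that it evaluates. All other computation is free, and the plan may be tuned to the instance at hand.

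The level-wise version space algorithm [7], DualMiner [3], Dualize and Advance, and the query plans of [6] built from such solvers are all of this kind.

**Definition 2.2** For a finite set $W\subseteq\mathcal L$ define $u^W(\phi)\in T$ by

$$u^W_j(\phi)=\min\{\lambda_j(\psi):\psi\in W,\ \psi\succeq\phi\},$$

where the minimum of the empty set is $\max T_j$. We call $W$ a *certificate* if $Q$ is constant on $[\lambda(\phi),u^W(\phi)]$ for every closed $\phi$. Let $C=C(Q,\mathcal D)$ be the least positive integer such that some certificate has at most $C$ elements.

The set of all closed patterns is a certificate, so $C$ is finite. The next theorem adapts the adversary argument of [16].

**Theorem 2.3** The patterns evaluated by any plan form a certificate. Hence every plan that evaluates at least one pattern has cost at least $C$.

**Proof:** Let $W$ be the set of evaluated patterns. Suppose that $Q(s)\ne Q(\phi)$ for some $\phi$ and some $s\in[\lambda(\phi),u^W(\phi)]$. Put $f'_j(\chi)=\max\{f_j(\chi),s_j\}$ if $\chi\succeq\phi$, and $f'_j(\chi)=f_j(\chi)$ otherwise.

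These functions are monotonic. They agree with the $f_j$ on $W$, since $f_j(\psi)\ge u_j^W(\phi)\ge s_j$ whenever $\psi\in W$ and $\psi\succeq\phi$. The plan therefore gives the same answer for $f'$ as for $f$. But under $f'$ the level of $\phi$ is $s$, so the solution sets differ. □

**Example 2.4** The number $C$ can be far below the cost of every plan. Let $I=\{1,\dots,2n\}$ and $D_1=\{I\setminus\{2i-1,2i\}:1\le i\le n\}$, and let $Q$ be $f_1\ge1$. There are $2^n$ closed itemsets and $2^n$ minimal infrequent itemsets. However, $I$ is the only infrequent closed itemset, so $\{I\}$ is a certificate. □

### 2.3 The Evaluation Problem

Solution sets can be very large, so we compute a condensed representation.

**Definition 2.5** A pattern $\beta$ *settles* $\chi$ if $\beta\preceq\chi$ and $Q$ is constant on $[\lambda(\beta),\lambda(\chi)]$. A *base* is a set $B$ of closed patterns such that every $\chi\in\mathcal L$ is settled by some member of $B$.

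By monotonicity,

$$\beta\text{ settles }\chi\ \text{ and }\ \beta\preceq\phi\preceq\chi\quad\Longrightarrow\quad Q(\phi)=Q(\chi). \tag{2}$$

A base, stored with the levels of its members, determines $Th$ without reference to the data. Indeed, let $\ell(\chi)$ be the coordinatewise maximum of $\lambda(\beta)$ over all $\beta\in B$ with $\beta\preceq\chi$. If $\beta\in B$ settles $\chi$, then $\ell(\chi)\in[\lambda(\beta),\lambda(\chi)]$, and so $Q(\chi)=Q(\ell(\chi))$. Section 5 converts a base into version spaces. Our problem is therefore the following.

**Given** datasets $D_1,\dots,D_d$ and a query $Q$,

**Find** a base for $Q$, together with the levels of its members.

## 3 Sieves

Fix a dataset $D$ with at most $m$ examples and a threshold $\theta\ge0$. Call $A\subseteq D$ *heavy* if $w(A)\ge\theta$, and *light* otherwise.

We consider forests whose nodes are labeled by subsets of $D$. Roots are labeled $\emptyset$. Each child adds one new example to the label of its parent, and different children of a node add different examples. A node is called heavy or light according to its label. It *lies in* $A$ if its label is a subset of $A$.

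**Definition 3.1** Such a forest is a *$(\theta,K)$-sieve* if it has at most $K$ roots and

- **(S1)** in every heavy set there lies a heavy node;
- **(S2)** in every light set there lie at most $K$ nodes.

A heavy set and a light set may differ in a single example, and a sieve may need exponentially many nodes. Nevertheless $K$ can be polynomial.

**Theorem 3.2** Let $0<\delta<1$, $L=\lceil 2m+\ln(1/\delta)\rceil$ and $K=9m(m+1)L$. Grow a forest from $2mL$ roots as follows. Heavy nodes have no children. A node with light label $R$ receives, independently for each $e\in D\setminus R$, a child labeled $R\cup\{e\}$ with probability

$$p(R,e)=\min\Big\{1,\ \frac{w(e)}{\theta-w(R)}\Big\}.$$

With probability at least $1-\delta$ the result is a $(\theta,K)$-sieve.

**Proof:** First fix a heavy set $A$. For every light $R\subseteq A$ we have

$$\sum_{e\in A\setminus R}p(R,e)\ge1,$$

because either some term equals $1$, or the sum is $(w(A)-w(R))/(\theta-w(R))$.

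Call a node *successful* if its subtree contains a heavy node lying in $A$. We claim that a node with label $R\subseteq A$ and $|A\setminus R|\le h$ is successful with probability at least $1/(h+1)$. This is clear if $R$ is heavy, which includes the case $h=0$. Otherwise, by induction and independence, the probability of failure is at most

$$\prod_{e\in A\setminus R}\Big(1-\frac{p(R,e)}h\Big)\le \exp(-1/h)\le\frac h{h+1}.$$

This proves the claim. Hence all roots fail with probability at most $\exp(-2mL/(m+1))\le \exp(-L)$.

Next fix a light set $A$. For every $R\subseteq A$ we now have

$$\sum_{e\in A\setminus R}p(R,e)\le\frac{w(A)-w(R)}{\theta-w(R)}\le1 .$$

Let $Z_h$ be the number of nodes of depth $h$ that lie in $A$, so that $Z_0=2mL$. The parent of a node in $A$ also lies in $A$. Conditioning on the forest up to depth $h$, we obtain for $x\ge0$

$$\mathbb E\big[(1+x)^{Z_{h+1}}\mid\text{depths}\le h\big]=\prod_R\ \prod_{e\in A\setminus R}\big(1+x\,p(R,e)\big)\le \exp(xZ_h).$$

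Here $R$ runs over the labels of the $Z_h$ nodes, with multiplicity. Take $x=1/(m+h+1)$ and use $\exp(1/(a+1))\le1+1/a$ for $a\ge1$. Induction on $h$ gives

$$\mathbb E\Big[\Big(1+\frac1{m+h}\Big)^{Z_h}\Big]\le\Big(1+\frac1m\Big)^{2mL}\le \exp(2L).$$

For $h\le m$ we have $1+1/(m+h)\ge \exp(1/(3m))$. By Markov's inequality,

$$\Pr[Z_h>9mL]\le \exp(2L-3L)=\exp(-L).$$

No node has depth greater than $m$. Thus more than $K$ nodes lie in $A$ with probability at most $(m+1)\exp(-L)$.

A union bound over all $A\subseteq D$ gives a failure probability of at most $2^m(m+1)\exp(-L)\le\delta$. □

The forest depends only on the weights and the threshold. Once it is a sieve, (S1) and (S2) hold for all sets simultaneously, so the rest of the analysis is deterministic.

## 4 Query Evaluation

The algorithm is shown in Table 1. It treats each level $s\in T$ separately and settles all patterns of that level. A call $\mathrm{Settle}(j,\phi)$ generalizes $\phi$ with examples from $D_j,\dots,D_d$. It may give up and return *open*, in which case its caller generalizes further.

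**Table 1** The evaluation algorithm

```
Input: query Q, datasets D_1, ..., D_d
Uses:  a (θ,K)-sieve F[j,θ] on D_j for each j and each θ in T_j

B := ∅
for each s in T:
    for c = 1, 2, 4, ...:
        if Settle(1, ⊥) = done: proceed to the next s
return B

Settle(j, φ):                            (s, c and B are global)
    if j = d+1:
        if λ(φ) ≤ s does not hold:       return done
        if Q is constant on [λ(φ), s]:   add φ to B; return done
        return open
    count := 0
    push the roots of F[j, s_j] on a new stack
    while the stack is not empty:
        pop a node, and let R be its label
        if Settle(j+1, φ ⊔ lgg(R)) = open:
            count := count + 1
            if w(R) ≥ s_j or count > cK: return open
            push the children of the node
    return done
```

All patterns passed to Settle are closed. In the next two lemmas $s$ and $c$ are fixed, and subsets of $D_j$ are heavy or light with respect to $s_j$.

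**Lemma 4.1** If $\mathrm{Settle}(j,\phi)$ returns *done*, then every $\chi\succeq\phi$ with $\lambda(\chi)=s$ is settled by a member of $B$.

**Proof:** We use downward induction on $j$. Let $j=d+1$. Since $\lambda(\phi)\le\lambda(\chi)=s$, the call has found $Q$ constant on $[\lambda(\phi),s]$ and has added $\phi$ to $B$. This pattern settles $\chi$.

Let $j\le d$. The set $A=\mathrm{cov}_j(\chi)$ is heavy. By (S1) there is a path from a root to a heavy node, all of whose nodes lie in $A$. The call returns *done*, so every node that is pushed is also popped. In particular, the root of the path is popped.

Suppose that a node of the path is popped and its recursive call returns *open*. The node is light, as otherwise $\mathrm{Settle}(j,\phi)$ would return *open*. So it is not the last node of the path, and its successor is pushed. It follows that for some label $R$ on the path, $\mathrm{Settle}(j+1,\phi\sqcup\mathrm{lgg}(R))$ returns *done*. By (1) we have $\chi\succeq\phi\sqcup\mathrm{lgg}(R)$, and the induction hypothesis applies. □

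**Lemma 4.2** If $c\ge C$, then $\mathrm{Settle}(1,\bot)$ returns *done*.

**Proof:** Fix a certificate $W$ with $|W|\le c$. Call $\phi$ *$i$-blocked* if some $\psi\in W$ satisfies $\psi\succeq\phi$ and $f_i(\psi)<s_i$. If $\phi$ is not $i$-blocked, then neither is any generalization of $\phi$. We prove the following statement by downward induction on $j$. The lemma is the case $j=1$.

> If $\phi$ is closed and is not $i$-blocked for any $i<j$, then $\mathrm{Settle}(j,\phi)$ returns *done*.

For $j=d+1$ the hypothesis gives $u^W(\phi)\ge s$. If $\lambda(\phi)\le s$, then $[\lambda(\phi),s]\subseteq[\lambda(\phi),u^W(\phi)]$, so $Q$ is constant on $[\lambda(\phi),s]$ and the call returns *done*. Otherwise it returns *done* at once.

Let $j\le d$, and consider a node with label $R$ whose recursive call returns *open*. The closed pattern $\phi\sqcup\mathrm{lgg}(R)$ generalizes $\phi$, so it is not $i$-blocked for any $i<j$. By the induction hypothesis it must be $j$-blocked. Using (1), we obtain $\psi\in W$ with

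$$R\subseteq\mathrm{cov}_j(\psi)\quad\text{and}\quad \mathrm{cov}_j(\psi)\text{ light}.$$

In particular, $R$ is light. By (S2), each $\psi\in W$ accounts for at most $K$ such nodes, so the counter never exceeds $cK$. Neither reason for returning *open* occurs. □

We can now prove the main result. A coin toss with rational bias is counted as one step.

**Theorem 4.3** There is a randomized algorithm that, given a query $Q$ on $d$ datasets, computes a base in time $C^dN^{O(d)}$ with probability at least $1-2^{-N}$. It is given neither $C$ nor a certificate.

**Proof:** Draw the forests $F[j,\theta]$ as in Theorem 3.2 with $\delta=2^{-N}/N$, so that $K=N^{O(1)}$. For $\theta=0$ the forest is always a sieve, and there are at most $N$ other forests. Hence all of them are sieves with probability at least $1-2^{-N}$. Assume this event.

We generate the children of a node only when they are first needed, and store them for later calls. This does not change the distribution of the run.

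By Lemma 4.2, the loop over $c$ ends with $c<2C$ for every $s$. By Lemma 4.1, the final set $B$ is a base.

A call with $j\le d$ pops at most $K$ roots, and at most $m$ children of each of at most $cK$ nodes. It therefore makes at most $(m+1)cK$ recursive calls. One run of $\mathrm{Settle}(1,\bot)$ thus involves at most $(d+1)\big((m+1)cK\big)^d$ calls. Summing over the powers of two $c<2C$ and over the $|T|\le(N+1)^d$ levels gives $C^dN^{O(d)}$ calls. Each accounts for $N^{O(d)}$ work, including the test on $[\lambda(\phi),s]$, which is done by enumeration. □

## 5 Version Spaces and Borders

All algorithms in this section meet their guarantees with probability at least $1-2^{-N}$. Throughout, $B$ is the base from Theorem 4.3.

### 5.1 Decompositions

A *version space* is a convex set of patterns: with any two comparable members it contains all patterns between them. The *dimension* of $Th$ is the least number of version spaces with union $Th$ [6].

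Let $\mathrm{Gen}(A)$ be the set of patterns that are at least as general as some member of $A$. Every set $\mathrm{Gen}(A)\setminus\mathrm{Gen}(A')$ is a version space, and we represent it by the pair $(A,A')$. Theorem 6.2 explains why we use $A'$ in place of the border of most general elements.

**Lemma 5.1** If $\phi\preceq\chi$, then some $\beta\in B$ satisfies $\phi\sqcup\beta\preceq\chi$ and $Q(\phi\sqcup\beta)=Q(\chi)$.

**Proof:** Choose $\beta\in B$ that settles $\chi$. Then $\beta\preceq\phi\sqcup\beta\preceq\chi$, and (2) applies. □

Taking $\phi=\bot$ shows that $Th$ and $B\cap Th$ have the same most specific elements. In particular, $Th$ is empty iff $B$ contains no solution.

**Theorem 5.2** Let $Q$ be a query with $k$ predicates on $d$ datasets, and let $a$ be the dimension of $Th$.

1. A representation of $Th$ as a union of version spaces can be computed in time $C^{2d}N^{O(d)}$.
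2. The dimension $a$, and a partition of $Th$ into exactly $a$ version spaces, can be computed in time $(CN)^{O(d(a+1))}$. Moreover $2a-1\le k+1$, so this time is polynomial in $C$ and $N$ for fixed $d$ and $k$.

**Proof:** (1) For $\beta\in B\cap Th$ let

$$X_\beta=\{\beta\sqcup\beta':\beta'\in B\}\setminus Th,\qquad V_\beta=\mathrm{Gen}(\{\beta\})\setminus\mathrm{Gen}(X_\beta).$$

By Lemma 5.1, every non-solution $\chi\succeq\beta$ lies in $\mathrm{Gen}(X_\beta)$. Hence $V_\beta\subseteq Th$. Conversely, let $\beta\in B$ settle a solution $\chi$. By (2), all patterns between $\beta$ and $\chi$ are solutions, so $\beta\in Th$ and $\chi\in V_\beta$. The construction requires $O(|B|^2)$ operations on patterns.

(2) Put $U_0=\mathcal L$ and

$$U_{i+1}=\begin{cases}\mathrm{Gen}(U_i\cap Th)& i\text{ even},\\ \mathrm{Gen}(U_i\setminus Th)& i\text{ odd}.\end{cases}$$

These sets decrease. For $i\geq1$, a pattern $\chi$ belongs to $U_i$ iff there is a chain $\phi_1\preceq\dots\preceq\phi_i\preceq\chi$ in which $\phi_t$ is a solution exactly for odd $t$. Between $\phi_t$ and $\phi_{t+1}$ some predicate changes from false to true. Hence $U_i=\emptyset$ for $i>k+1$.

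The set $U_i\setminus U_{i+1}$ contains no solutions for even $i$, and only solutions for odd $i$. Let $b$ be the number of nonempty sets $U_i$ with $i$ odd. Then $2b-1\le k+1$, and $Th$ is the disjoint union of the $b$ version spaces

$$U_1\setminus U_2,\quad U_3\setminus U_4,\quad\dots,\quad U_{2b-1}\setminus U_{2b}.$$

If $b\ge1$, a chain witnessing $U_{2b-1}\ne\emptyset$ contains $b$ solutions, no two of which lie in a common convex subset of $Th$. If $b=0$, then $Th$ is empty. In both cases $b=a$.

To compute the partition, let $S_0=\{\bot\}$. Given $S_i$, form all patterns $\phi\sqcup\beta$ with $\phi\in S_i$ and $\beta\in B$. Keep the solutions if $i$ is even and the non-solutions if $i$ is odd. Let $S_{i+1}$ consist of the most specific patterns kept.

We show $U_i=\mathrm{Gen}(S_i)$ by induction. Let $i$ be even; the odd case is symmetric. Every pattern kept lies in $U_i\cap Th$. Conversely, each $\chi\in U_i\cap Th$ generalizes some $\phi\in S_i$, and so by Lemma 5.1 it generalizes a pattern that is kept. Thus $U_{i+1}=\mathrm{Gen}(S_{i+1})$.

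We stop at the first empty $S_i$, which has $i\le2a+1$. The time bound follows from $|S_i|\le|B|^i$. □

The partition in (2) is the canonical decomposition of [6] with the generality order reversed, and the argument for its minimality is their alternating chain argument. What is new is the bound on its size and on the time to compute it.

### 5.2 Itemsets

For a minimum frequency constraint, let $Bd^-$ be the negative border, that is, the family of minimal infrequent itemsets.

**Theorem 5.3**

1. All maximal frequent itemsets can be computed in time $(|Bd^-|+1)\,N^{O(1)}$.
2. All most specific solutions of $f_1\ge\theta_1\wedge f_2<\theta_2$ can be computed in time $C\,N^{O(1)}$.
3. For every query, the solutions can be listed with preprocessing time and delay $C^dN^{O(d)}$.

**Proof:** (1) A frequent itemset has the highest level. An infrequent itemset contains a member of $Bd^-$, which has level $0$. Hence $Bd^-$ is a certificate. Apply Theorem 4.3 with $d=1$, and keep the frequent members of $B$ that have no frequent extension by one item.

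(2) Every solution has level $s=(\theta_1,0)$, and we run Table 1 for this level only. The forest $F[2,0]$ consists of its roots. So a call with $j=2$ makes at most $K$ recursive calls, whatever the value of $c$, and the total time is $C\,N^{O(1)}$. By Lemma 4.1 and (2), the resulting set contains all most specific solutions. As $Th$ is convex, they can again be recognized by testing extensions by one item.

(3) Let $A\subseteq A'$. By Lemma 5.1 with $\phi=A'$, a solution $X$ with $A\subseteq X\subseteq A'$ exists iff $A'\cap\beta$ is a solution containing $A$ for some $\beta\in B$. Decide the items one by one by backtracking, and use this test to enter only branches that contain a solution. Between consecutive outputs there are $O(|I|)$ tests. □

The method also applies to top-$k$ queries, with no monotonicity or convexity assumption on the score.

**Theorem 5.4** Fix $d$, let all weights be $1$, and let $\sigma$ be a score on frequency vectors whose values can be compared in polynomial time. Let $1\le k\le2^{|I|}$, and let $\tau$ be the score of a $k$-th best itemset. Let $C_*$ be the larger of the values of $C$ for the queries $\sigma>\tau$ and $\sigma\ge\tau$, written with $T_j=\{0,\dots,|D_j|\}$. Then $k$ best itemsets can be found in time $k\,C_*^d\,N^{O(1)}$, without knowing $\tau$.

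**Proof:** The score has at most $(m+1)^d$ values $t$. For each of them start a process that uses Theorem 5.3(3) to list up to $k$ solutions of $\sigma>t$ and up to $k$ solutions of $\sigma\ge t$. All processes share the same sieves and are run in rotation.

A process succeeds if its first query has fewer than $k$ solutions and its second has at least $k$. This happens exactly for $t=\tau$. Output the first list of that process, completed to $k$ itemsets from its second list. □

## 6 Lower Bounds

We show that the exponent in Theorem 4.3 is optimal, even for deciding whether a solution exists. We use the following theorem of Cygan et al. [5]. Under the Strong Exponential Time Hypothesis (SETH), there is no $\eta>0$ for which a minimum hitting set of a hypergraph on $n$ vertices can be found in time $2^{(1-\eta)n}$ times a polynomial in the input size. Both SETH and ETH are taken here for randomized algorithms.

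**Theorem 6.1** Fix $d\ge1$ and $0<\varepsilon<1$, and consider itemset queries on $d$ datasets.

1. For every $b\geq1$ there is an instance of size polynomial in $b$ with $C\le d\,4^b$ that has at least $4^{bd}/(2b+1)^d$ most specific solutions. Every base contains all of them.
2. Under SETH, no algorithm decides whether $Th=\emptyset$ in time $C^{d-\varepsilon}N^{O(1)}$ with success probability $2/3$.

**Proof:** Let $H$ be a hypergraph with $h$ edges on a set $I$ of $n$ vertices. Partition $I$ into blocks $I_1,\dots,I_d$ of size at most $\lceil n/d\rceil$. Let $D_j$ contain $I\setminus\{i\}$ with weight $h+1$ for each $i\in I_j$, and $I\setminus E$ with weight $1$ for each edge $E$. Then

$$f_j(X)=(h+1)\,|I_j\setminus X|+|\{E\in H:E\cap X=\emptyset\}|.$$

For integers $0\le b_j\le|I_j|$ consider the query

$$Q=\bigwedge_{j=1}^d\big(f_j=(h+1)b_j\big),$$

in which each equality is written with two thresholds. Its solutions are the hitting sets $X$ with $|I_j\setminus X|=b_j$ for all $j$. Let $W$ consist of all subsets of the individual blocks, so that $|W|\le d\,2^{\lceil n/d\rceil}$.

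For (1), take $H$ without edges, $|I_j|=2b$ and $b_j=b$. Then $f_j(X)=f_j(X\cap I_j)$, so $u^W=\lambda$ and $W$ is a certificate. The $\binom{2b}{b}^d$ solutions are pairwise incomparable, and by (2) each is settled only by itself.

For (2), we claim that $W$ is a certificate whenever $Th=\emptyset$. In that case every $X$ has $f_j(X)\ne(h+1)b_j$ for some $j$. If $f_j(X)$ is larger, then $Q$ is false at every level $s\geq\lambda(X)$. If it is smaller, then $|I_j\setminus X|<b_j$, and

$$f_j(X\cap I_j)\le(h+1)(b_j-1)+h<(h+1)b_j .$$

So $Q$ is false at every level $s\leq u^W(X)$. This proves the claim.

Suppose that the algorithm in (2) exists. Run it for the time it is allowed when $C=d\,2^{\lceil n/d\rceil}$, and answer "nonempty" if it has not stopped. By the claim, this decides emptiness with probability at least $2/3$ in time $2^{(1-\varepsilon/d)n}N^{O(1)}$. Amplify by majority vote and try all of the at most $(n+1)^d$ vectors $(b_j)$. This gives the size of a minimum hitting set, and such a set by self-reduction, contradicting [5]. □

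Our representation of version spaces also cannot be replaced by the classical pair of borders. Kobayashi, Kurita and Wasa [15] reduce 3-SAT on $v$ variables to testing hypergraph duality in time $2^{O(v^{2/3}(\log v)^{1/3})}$. Under ETH, therefore, the minimal transversals of a hypergraph cannot be listed in time polynomial in the input and output size. The following is a direct consequence of their result.

**Theorem 6.2** Under ETH, the set $G$ of most general solutions cannot be computed in time polynomial in $N$, $C$ and $|G|$, even for an itemset query with one predicate.

**Proof:** Given a hypergraph $H$ on $I$, let $D_1=\{I\setminus E:E\in H\}$ and let $Q$ be $f_1<1$. Then $G$ is the family of minimal transversals of $H$. Every closed itemset other than $I$ has the highest level, so $\{I\}$ is a certificate and $C=1$. □

For itemsets, dualization is the only obstacle. The most general elements of $\mathrm{Gen}(A)\setminus\mathrm{Gen}(A')$ are exactly the minimal transversals of the hypergraphs $\{\alpha\setminus\alpha':\alpha'\in A'\}$ for $\alpha\in A$. Thus the algorithms of [8, 10] convert the output of Theorem 5.2 into classical borders, in time quasi-polynomial in the combined size of the two representations.

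## 7 Conclusions

Boolean frequency queries on a fixed number of datasets can be answered in time polynomial in the input size and the cost of the best plan. For these queries, this resolves the optimization question of De Raedt et al. [6] up to a polynomial, and it extends their framework to top-$k$ mining. Comparing an algorithm with the shortest proof of its answer is a familiar idea in databases, where it has been used for aggregation [9] and for joins [19].

In data mining, the closest results are Dualize and Advance [12] and a theorem of Boros, Gurvich, Khachiyan and Makino [2]. For $m$ unweighted transactions, threshold $\theta\le m$ and $Bd^-\neq\emptyset$, the latter bounds the number of maximal frequent itemsets by $(m-\theta+1)|Bd^-|$. The same authors show that generating these itemsets in time polynomial in the input and their own number is NP-hard. Theorem 5.3(1) is an algorithmic form of their inequality, with a larger polynomial factor, and Theorem 4.3 extends it to Boolean queries. By [15], no method that constructs the negative border can match this running time unless ETH fails.

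Searching through sets of examples is an established technique [14], and Shah and Meinshausen [20] find interactions by intersecting random transactions. In machine learning, Hirsh [13] already represented version spaces without their general border.

The branching process of Section 3 is a weighted variant of the Chosen Path method for similarity search, due to Christiani and Pagh [4]. We use it without replacement, as do McCauley, Mikkelsen and Pagh [17], and the survival estimate in Theorem 3.2 is of the kind used in these papers. Ahle [1] uses Turán systems to obtain covering properties like (S1). The present application also needs (S2), for all light sets at once and with no gap between light and heavy.

Several questions remain. The first is whether a deterministic algorithm can achieve our bounds, since ours has a small probability of error. A second concerns languages without unique least general generalizations, such as subsequences and graphs, which our proofs do not cover. A third is practical: the factor $N^{O(d)}$ has not been optimized, and the algorithm has not been tested on real data.
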